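# Closing the cumulant hierarchy of norm-bounded deep networks at a width-independent order

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-linear layer couples cumulants of all orders, so any description of a neural network by finitely many correlation functions rests on a truncation. We control this truncation for individual networks, without assuming random weights or Gaussian activity. We consider networks of fixed depth with bounded spectral norms, parameterized by bounded mean pre-activations in place of biases, and data with a bounded Poincaré constant. For every continuously differentiable Lipschitz activation, a finite layer-by-layer mapping of cumulants reproduces all layers to any accuracy $\epsilon$, at an order that depends on neither the input dimension nor the widths. Among Lipschitz activations, continuous differentiability is necessary. Under a log-Sobolev inequality the order is polylogarithmic in $1/\epsilon$ for activations such as tanh, and polynomial for ReLU if no pre-activation concentrates at the kink. In these settings, finitely many class-conditional cumulants determine the loss up to $\epsilon$, and polynomial regression competes with networks of every width. For tanh-like activations and log-Sobolev data, they also determine bounded gradient-flow trajectories over finite times. With ordinary biases the error grows by the square root of the width, and this factor is unavoidable.

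## I. Introduction

A neural network turns a distribution of inputs into a distribution of outputs. Which statistics of the data matter for this transformation is a basic question about deep learning. Experiments suggest that low-order correlations carry much of the answer, and that training picks up the cumulants of the data roughly in increasing order [1–3].

Fischer et al. [1] posed this question for a network with fixed weights. They derived diagrammatic rules that carry cumulants from layer to layer, and obtained a *statistical model* that can be evaluated and trained from correlation functions alone. The resulting hierarchy is infinite for non-polynomial activations. They keep higher orders in the input layer and two orders elsewhere, supported by experiments and by a scaling argument for weakly correlated neurons. How to truncate at higher order while preserving positivity is left open. The question behind their program is whether a fixed number of correlation functions describes a particular network, however large it is.

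Existing guarantees rely on special weights or special data. Gaussian equivalence concerns random or nearly orthogonal features [4,5]. Wu et al. [6] prove error bounds for cumulant propagation [7] with independent Gaussian weights, Gaussian inputs and polynomial activations, and note that these do not cover trained networks. For arbitrary weights and general sub-Gaussian data, the polynomial approximations of Ref. [8] need a degree that grows with the width.

The obstacle is the accumulation of errors. If each of $N$ neurons is approximated to accuracy $\epsilon$, a weight vector of unit length can collect an error $\epsilon\sqrt N$. We show that, for data obeying a Poincaré inequality, this accumulation is confined to the means. Once the mean pre-activations are taken as parameters and kept bounded, the hierarchy closes at a width-independent order for all networks of fixed depth and bounded spectral norms. For Lipschitz activations this holds exactly when the activation is continuously differentiable. The closure is an actual polynomial network, so it preserves positivity. The corresponding statement for general Lipschitz functions of the data is false, which shows that the layered structure matters.

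Section II introduces the networks, the data and the Wick polynomials used in the proofs. Section III states the closure theorem and proves its qualitative part. Section IV applies it to the loss, to training and to regression, and gives counterexamples. Section V discusses limitations and related work. The appendices contain the quantitative estimates and the remaining proofs.

## II. Theoretical background

### A. Network architecture and centered parameters

We consider networks with $L$ hidden layers,

$$z^l=W^ly^{l-1}+b^l,\qquad y^l=\phi(z^l),\qquad y^0=x, \tag{1}$$

and output $z^{L+1}$. Layer $l$ has $N_l$ neurons, and $N=\max_lN_l$. The activation $\phi$ is 1-Lipschitz; another Lipschitz constant can be moved into the weights. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|W\|$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm. Averages are over the data, never over the weights.

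With $m^l=\mathbb Ez^l$, Eq. (1) becomes

$$z^l=m^l+W^l\,(y^{l-1}-\mathbb Ey^{l-1}). \tag{2}$$

For given data and weights, the biases and the means determine each other. The *centered parameters* $\theta=(W^l,m^l)_l$ therefore describe the same networks. They are the parameters of mean-only batch normalization [9] with population averages. We set

$$\|\theta\|=\max_l\,\max\{\|W^l\|,\ \max_j|m^l_j|\}$$

and assume $\|\theta\|\le B$ with $B\ge1$.

### B. Data distributions and risk

Let $\sigma\ge1$ and $\gamma\in\{\frac12,1\}$. A random vector $x$ with finite moments is *$(\sigma,\gamma)$-regular* if

$$\|F(x)-\mathbb EF(x)\|_p\le\sigma p^\gamma\,\big\||\nabla F(x)|\big\|_p \tag{3}$$

for all $p\ge2$ and all $C^1$ functions $F$ with polynomially bounded gradient. Up to a universal factor in $\sigma$, a Poincaré inequality with constant $\sigma^2$ implies (3) with $\gamma=1$, and a log-Sobolev inequality implies it with $\gamma=\frac12$ [10,11]. Examples with $\gamma=\frac12$ are strongly log-concave laws and outputs of Lipschitz generators with Gaussian input.

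Mollification and dominated convergence give two further facts:

- A $\Lambda$-Lipschitz image of $x$ satisfies (3) with constant $\Lambda\sigma$.
- Inequality (3) extends to locally Lipschitz $F$ with polynomially bounded gradient, provided $F$ is $C^1$ on an open set of probability one.

Put $s=\sigma B^{L+1}$. Then all $z^l$ and $y^l$ are $(s,\gamma)$-regular, and

$$\|z^l_j\|_r\le2s\,r^\gamma\qquad(r\ge2). \tag{4}$$

Labels $t$ take finitely many values with $|t|\le1$ and probabilities $\pi_t$. They may depend on $x$ in any way; only the pooled law of $x$ is assumed regular. The risk is $R(\theta)=\mathbb E|z^{L+1}-t|^2$.

### C. Cumulants and Wick polynomials

Let $Y$ have finite moments and formal cumulant generating function $\mathcal W_Y$. For a symmetric tensor $A$ of order $k$, define the Wick (or Appell) polynomial

$$H_Y[A](y)=\frac1{k!}\Big\langle A,\ \partial_h^{\otimes k}e^{h\cdot y-\mathcal W_Y(h)}\big|_{h=0}\Big\rangle .$$

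For $k=0$ this is the scalar $A$, and $H_Y[v](Y)=v\cdot(Y-\mathbb EY)$ for a vector $v$. Write $A_j$ for the slice of $A$ with one index fixed to $j$. The generating function gives

$$\partial_jH_Y[A]=H_Y[A_j],\qquad \mathbb EH_Y[A](Y)=0\qquad(k\ge1). \tag{5}$$

Every polynomial $P$ has the expansion

$$P=\sum_{i\ge0}H_Y[\mathbb E\nabla^iP(Y)]. \tag{6}$$

Indeed, by (5) both sides have the same expected derivatives of all orders, and these determine a polynomial.

For a given exponent $p\ge2$, we measure the fluctuations of $Y$ by

$$\tau_k(Y)=\sup\{\|H_Y[A](Y)\|_p:\ A\text{ of order at most }k,\ |A|\le1\}\ \ge1. \tag{7}$$

If $Z=c+WY$ and $A$ has order $i$, then $H_Z[A](Z)=H_Y[(W^{\mathsf T})^{\otimes i}A](Y)$. Hence

$$\tau_k(c+WY)\le B^k\,\tau_k(Y)\qquad\text{if }\|W\|\le B. \tag{8}$$

## III. Closing the hierarchy of correlation functions

### A. Statistical model of finite order

Given polynomials $q_l$ of degree at most $d_l\ge1$, define

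$$\tilde z^l=m^l+W^l(\tilde y^{l-1}-\mathbb E\tilde y^{l-1}),\qquad\tilde y^l=q_l(\tilde z^l),\qquad\tilde y^0=x. \tag{9}$$

We call $K=d_1\cdots d_L$ the *order* of this model. Each $\tilde z^l$ is a polynomial in $x$ of degree at most $K$.

The cumulants of $\tilde y^l$ up to order $n$ are explicit functions of those of $\tilde z^l$ up to order $nd_l$. The diagrammatic rules of Ref. [1] thus terminate, and the cumulants of all layers up to order $n$ follow from input cumulants up to order $nK$. They belong to an actual random vector, so no positivity constraint can be violated.

Fix $L,B,\sigma$, an exponent $p\ge2$ and $\epsilon\in(0,1)$. Let $\mathcal F_\gamma$ be the family of all networks with $\|\theta\|\le B$, of any input dimension and any widths, together with all $(\sigma,\gamma)$-regular inputs. A single tuple $q_1,\dots,q_L$ is an *$\epsilon$-closure* of a family if every member satisfies

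$$\|v\cdot(z^l-\tilde z^l)\|_p\le\epsilon\qquad\text{for all }l\le L+1\text{ and }|v|\le1. \tag{10}$$

This controls each neuron as well as each collective direction.

**Theorem 1.** *Let $\phi$ be 1-Lipschitz.*

*(a) If $\phi\in C^1$, then $\mathcal F_1$ has an $\epsilon$-closure for every choice of $L,B,\sigma,p,\epsilon$. If $\phi\notin C^1$, there are $B,\sigma,\epsilon$ for which even $\mathcal F_{1/2}$ with $L=1$ has none.*

*(b) If $\phi'$ extends to a bounded holomorphic function on a strip around the real axis, then $\mathcal F_{1/2}$ has an $\epsilon$-closure of order $K\le C\log^c(3/\epsilon)$.*

*(c) Let $\phi=\mathrm{ReLU}$. The members of $\mathcal F_{1/2}$ whose hidden neurons all satisfy*

$$\mathbb P(|z^l_j|\le u)\le\rho u\qquad(u>0) \tag{11}$$

*have an $\epsilon$-closure of order $K\le C\epsilon^{-c}$.*

*Here $c$ depends only on $L,p$, and $C$ only on $L,B,\sigma,p,\phi,\rho$.*

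Part (b) covers tanh, the logistic function, softplus and, after rescaling, GELU. Condition (11) holds if the pre-activations have densities bounded by $\rho/2$. The output mean $m^{L+1}$ cancels in (10), so the theorem needs no bound on it.

We prove existence in (a) in the rest of this section. Necessity follows from Theorem 2, and parts (b) and (c) are proved in Appendices B and C.

### B. Regularity controls fluctuations of every order

For a scalar function $\psi$ and a random vector $z$, write $[\psi]_r=\max_j\|\psi'(z_j)\|_r$. The maximum over neurons, in place of a sum, is what removes the width from the next estimate.

**Lemma 1.** *Let $z$ be $(s,1)$-regular, let $\psi\in C^1$ have a polynomially bounded derivative, and put $Y=\psi(z)$. For $k\ge1$ and $A$ of order $i\le k$,*

$$\|H_Y[A](Y)\|_p\le\big(2ps\,[\psi]_{2kp}\big)^i\,|A|.$$

*Proof.* Put $r=2kp$ and $1/p_i=1/p-(k-i)/r$ for $0\le i\le k$. Then $p\le p_i\le2p$ and $1/p_i=1/r+1/p_{i-1}$. We prove the bound in $L^{p_i}$ by induction on $i$, the case $i=0$ being trivial.

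By (5), the function $H_Y[A](\psi(z))$ has mean zero and partial derivatives $\psi'(z_j)H_Y[A_j](Y)$. Inequality (3), the triangle inequality in $L^{p_i/2}$ and Hölder's inequality give

$$\|H_Y[A](Y)\|_{p_i}\le2ps\Big(\sum_j\|\psi'(z_j)\|_r^2\,\|H_Y[A_j](Y)\|_{p_{i-1}}^2\Big)^{1/2}.$$

The induction hypothesis and $\sum_j|A_j|^2=|A|^2$ finish the proof. ∎

### C. Polynomial layers preserve this control

Polynomial activations are not Lipschitz, so regularity does not pass through the model (9). Bounds on $\tau_k$ do. The *size* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $q$ have degree at most $d\ge1$ and size at most $a\ge1$. Let $k\ge1$, $\kappa=kd$ and $p\ge2\kappa$. If $Z$ has finite moments and $\max_j|\mathbb EZ_j|\le B$, then*

$$\tau_k(q(Z))\le\big(3\kappa aB\,\tau_\kappa(Z)\big)^{3\kappa^2}.$$

*Proof.* Write $\tau=\tau_\kappa(Z)$ and $Y=q(Z)$. Since $\|\max(1,|Z_j|)\|_p\le3B\tau$, every derivative of $q$ satisfies

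$$\|q^{(b)}(Z_j)\|_{2k}\le\mu:=a\,(3dB\tau)^d .$$

Take $A$ of order $1\le i\le k$ with $|A|\le1$, and put $P(z)=H_Y[A](q(z))$. This polynomial has degree at most $\kappa$, and $\mathbb EP(Z)=0$. The chain rule and (5) give

$$\partial_{j_1}\cdots\partial_{j_n}P(z)=\sum_\Pi\mathbf 1[\,j\text{ is constant on each block of }\Pi\,]\ H_Y[A_{j_\Pi}](q(z))\prod_{b\in\Pi}q^{(|b|)}(z_{j_b}).$$

The sum runs over partitions of $\{1,\dots,n\}$ into at most $i$ blocks, and $j_\Pi=(j_b)_{b\in\Pi}$ lists the index of each block.

By Hölder's inequality, the expectation of a term is at most $\mu^k\tau_{i-1}(Y)\,|A_{j_\Pi}|$ in absolute value. For fixed $\Pi$, the contributing multi-indices correspond one-to-one to the tuples $j_\Pi$, and $\sum_{j_\Pi}|A_{j_\Pi}|^2\le1$. There are at most $n^n$ partitions, so

$$|\mathbb E\nabla^nP(Z)|\le n^n\mu^k\,\tau_{i-1}(Y).$$

Expanding $P$ by (6) with respect to $Z$ now gives

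$$\tau_i(Y)\le\tau\,\kappa^{\kappa+1}\mu^k\,\tau_{i-1}(Y)\le(3\kappa aB\tau)^{3\kappa}\,\tau_{i-1}(Y).$$

Iterate from $\tau_0(Y)=1$. ∎

### D. Replacing the activations from the output to the input

We need one scalar approximation result, proved in Appendix A.

**Lemma 3.** *Let $r\ge2$ and $0<\delta\le1$.*

*(a) If $\phi\in C^1$ is Lipschitz, there is a polynomial $q$ with $\|q'(Z)-\phi'(Z)\|_r\le\delta$ for every real random variable $Z$ that obeys (4) with $\gamma=1$.*

*(b) Suppose $\phi'$ is holomorphic and bounded by $M_0\ge1$ on $|\mathrm{Im}\,u|<\eta$, where $\eta\le1$. For variables that obey (4) with $\gamma=\frac12$, one can take $q$ of degree at most $d$ and size at most $M_03^d$, with*

$$d\le C(s,M_0)\,\eta^{-2}\,r\log^2\frac r{\eta\delta}.$$

*Proof of existence in Theorem 1(a).* We choose $q_L,\dots,q_1$ in this order. Let *hybrid $l$* be the centered network with activation $\phi$ in layers $1,\dots,l$ and $q_{l+1},\dots,q_L$ above. Hybrid $L$ is the true network and hybrid $0$ is the model. It suffices to choose $q_l$ so that hybrids $l$ and $l-1$ differ by at most $\epsilon/L$ in the sense of (10). Both have the true pre-activations up to layer $l$.

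Put $k=d_{l+1}\cdots d_L$, and let $a\ge1$ bound the sizes of the polynomials already chosen. For $l=L$, take $k=a=1$. Use the exponent $p'=\max(p,2k)$ in (7), and put $r=2kp'$.

Suppose that $[q_l-\phi]_r\le\delta\le1$ at $z^l$. For real $\lambda$, define

$$Y_\lambda=\phi(z^l)+\lambda\,(q_l-\phi)(z^l).$$

Feed $Y_\lambda$ into the polynomial layers above, centering each layer with its own mean. Let $U(\lambda)$ be the centered pre-activation of any later layer, projected on a vector with $|v|\le1$. The values $\lambda=0$ and $\lambda=1$ give the two hybrids.

The idea is to bound $U$ on a much longer range of $\lambda$. For $|\lambda|\le1/\delta$, the function that defines $Y_\lambda$ has seminorm $[\,\cdot\,]_r\le2$. Lemma 1 therefore gives $\tau_k(Y_\lambda)\le(4p's)^k$.

Now alternate (8) and Lemma 2. Suppose $\tau$ bounds one post-activation at order $\kappa\le k$, and put $X=3kaB\tau$. If the next polynomial has degree bound $d$, the next post-activation is bounded at order $\kappa/d$ by $(XB^k)^{3k^2}$. Thus each layer replaces $X$ by at most $X^{7k^3}$. Consequently

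$$\|U(\lambda)\|_{p'}\le M:=\big(3kaB\,(4p's)^k\big)^{(7k^3)^L}\qquad(|\lambda|\le1/\delta). \tag{12}$$

The constant $M$ depends on neither $q_l$, nor $\delta$, nor any dimension.

The function $U$, including its centering constants, is a polynomial in $\lambda$ of degree at most $k$ with coefficients in $L^{p'}$. Markov's inequality [12] states that a real polynomial of degree $k$ bounded by $M$ on $[-1,1]$ has derivative at most $k^2M$ there. Applying it on $[-1/\delta,1/\delta]$, after pairing with a unit vector of the dual space, gives

$$\|U(1)-U(0)\|_{p'}\le k^2M\delta .$$

It remains to set

$$\delta=\frac\epsilon{Lk^2M} \tag{13}$$

and to take $q_l$ from Lemma 3(a), which applies by (4). This choice is independent of the network and the data. ∎

The proof also allows a different activation in each layer.

## IV. Applications and counterexamples

In this section, constants may also depend on the output dimension and on the cumulant order considered.

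### A. Finitely many data correlations determine the loss

Write $G^{(n),t}_z$ for the $n$th cumulant tensor of $z$ conditional on class $t$, and $\tilde R$ for the risk of the model (9).

**Corollary 1.** *For any $\epsilon$-closure provided by Theorem 1 with $p\ge\max(2,n)$, and all unit vectors $v_1,\dots,v_n$,*

$$\big|\big\langle G^{(n),t}_{z^l}-G^{(n),t}_{\tilde z^l},\ v_1\otimes\cdots\otimes v_n\big\rangle\big|\le\frac{C\epsilon}{\pi_t},\qquad|R(\theta)-\tilde R(\theta)|\le C\epsilon .$$

*The tensors $G^{(n),t}_{\tilde z^l}$ are determined by $\theta$, the class probabilities and the class-conditional input cumulants up to order $nK$. For $\tilde R$, order $2K$ suffices.*

*Proof.* Subtract $m^l$ from both vectors, which leaves the difference of cumulants unchanged. Their unit projections then have $L^p$ norm at most $sp+1$. Conditioning on $t$ multiplies $L^p$ norms by at most $\pi_t^{-1/p}$. The moment–cumulant formula, Hölder's inequality and (10) give the first bound. The second follows from Cauchy–Schwarz. The last statement holds because $\tilde z^l$ has degree at most $K$, with centering constants fixed by the pooled moments up to order $K$. ∎

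Class means and covariances are thus recovered in Euclidean and spectral norm, respectively. The bound on the risk is uniform in $\theta$. A minimizer of $\tilde R$ over the admissible parameters therefore minimizes $R$ over them up to $2C\epsilon$.

### B. Training the statistical model tracks training on data

Fischer et al. train their statistical model and transfer its parameters to the network. For the model (9), the whole trajectory transfers. Gradients are taken in the centered parameters with the Euclidean metric.

**Corollary 2.** *In the setting of Theorem 1(b), let $T>0$. There is a model of order*

$$K\le C\big(T+\log(3/\epsilon)\big)^c$$

*with the following property. If a gradient flow of $R$ satisfies $\|\theta\|\le B$ during $[0,T]$, then the gradient flow of $\tilde R$ from the same point stays within Euclidean distance $\epsilon$ of it during $[0,T]$.*

The proof is in Appendix D. Two such data distributions with equal class probabilities and equal class-conditional cumulants up to order $2K$ thus produce nearly the same bounded trajectory, at every width.

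### C. Polynomial regression competes with networks of every width

**Corollary 3.** *Let the output be scalar, and let $K$ be the order of an $\epsilon$-closure from Theorem 1. Fit a polynomial of degree $K$ to $n$ independent samples by least squares, and clip its predictions to $[-1,1]$. The expected risk is at most*

$$\inf_\theta R(\theta)+C\epsilon+\frac8{n+1}\binom{N_0+K}K .$$

*The infimum runs over all networks of the family, of all widths.*

The proof is in Appendix D. For fixed $\epsilon$, these networks are agnostically learnable with polynomially many samples and arithmetic operations in $N_0$. For $N_0\ge2$, the cost is $N_0^{\mathrm{polylog}(1/\epsilon)}$ in case (b) and $N_0^{\mathrm{poly}(1/\epsilon)}$ in case (c).

### D. Signals can hide beyond any finite order

One construction shows why differentiability, centering and regularity are needed. Let

$$f(x)=N^{-1/2}\sum_{j=1}^N\phi(x_j).$$

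This is a network with one hidden layer and spectral norms equal to one. Let $\mathcal E_K(S)$ be the distance in $L^\infty[-S,S]$ from $\phi'$ to the polynomials of degree at most $K$.

**Theorem 2.** *Let $\phi$ be 1-Lipschitz, let $S,K\ge1$, and suppose $\mathcal E=\mathcal E_K(S)>0$. There is $\vartheta_0>0$ such that, for all large $N$, there are random vectors $x^{(0)},\dots,x^{(3)}$ in $[-S,S]^N$ with identical cumulants up to order $K$ and the following properties. The first three are $8S$-Lipschitz images of standard Gaussian vectors, and:*

*(a) Every polynomial $P$ of degree at most $K$ satisfies $\|f(x^{(1)})-P(x^{(1)})\|_2\ge\mathcal E/4$. Moreover,*

$$\mathrm{Var}f(x^{(1)})-\mathrm{Var}f(x^{(0)})\ge\mathcal E^2/24 .$$

*(b) $\mathbb Ef(x^{(2)})-\mathbb Ef(x^{(0)})\ge\vartheta_0\,\mathcal E\sqrt N/2$.*

*(c) $\mathrm{Var}f(x^{(3)})\ge\vartheta_0^2\,\mathcal E^2N/12$, whereas $\mathrm{Var}f(x^{(0)})\le S^2$.*

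The proof is in Appendix E.

If $\mathcal E_K(S)\to0$ as $K\to\infty$ for every $S$, then $\phi'$ agrees almost everywhere with a continuous function, so $\phi\in C^1$. Otherwise, part (a) excludes a closure for $B=S$, $\sigma=O(S)$ and small $\epsilon$. This completes the proof of Theorem 1(a). The gap between the variances shows that the failure affects every method based on the first $K$ cumulants.

For ReLU, $\mathcal E_K(S)=\frac12$ for all $K$, so (11) cannot be omitted. The same example shows that 1-Lipschitz functions have no polynomial approximations of dimension-free degree uniformly over log-Sobolev data.

For every non-affine $\phi$, there is an $S$ with $\mathcal E_K(S)>0$ for all $K$. Part (b) then shows that no fixed order determines the means from the biases. Part (c) shows that boundedness of the data cannot replace regularity.

### E. Ordinary biases cost the square root of the width

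The growth in Theorem 2(b) is the worst possible.

**Corollary 4.** *Let $\phi\in C^1$ be 1-Lipschitz and let $x$ be $(\sigma,1)$-regular. Suppose a network is given by its weights and biases, with $\|W^l\|\le B$ and with all hidden mean pre-activations in $[-B,B]$. From these parameters and the input cumulants up to an order depending only on $\phi,L,B,\sigma,\epsilon$, one can construct a model (9) with*

$$\|v\cdot(z^l-\tilde z^l)\|_2\le\epsilon\sqrt N\qquad(l\le L+1,\ |v|\le1).$$

The proof is in Appendix D. For a readout with an additional factor $N^{-1/2}$, as in the mean-field parameterization, the output error is $\epsilon$. The corollary can be applied to each class separately. It therefore also covers well-separated classes whose individual laws satisfy its hypotheses.

### F. Uncorrelated neurons need not be Gaussian

Appendix B of Ref. [1] argues that two orders suffice when weights are $O(N^{-1/2})$ and pairwise covariances are $O(N^{-1})$ in every layer. These conditions alone are not sufficient.

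Let $N=2^n$ and $Q_{ij}=N^{-1/2}(-1)^{i\cdot j}$ for $i,j\in\mathbb F_2^n$, so that $Q^2=I$. Take standard Gaussian inputs, $\phi=\tanh$ and zero biases. For a small fixed $\lambda>0$, set

$$W^1=Q,\qquad W^2=\lambda Q,\qquad W^3=\lambda^{-1}Q .$$

The entries of $y^1$ are independent, identically distributed and symmetric. The substitution $y^1_j\mapsto y^1_{j+c}$ preserves their law and multiplies $z^2_i$ by $(-1)^{i\cdot c}$. The substitution $y^1_j\mapsto(-1)^{j\cdot c}y^1_j$ also preserves their law, and sends $z^2_i$ to $z^2_{i+c}$. Hence, for every odd function $\psi$ of polynomial growth, the covariance of $\psi(z^2)$ is a multiple of the identity. Distinct neurons are therefore exactly uncorrelated in each of $z^1,y^1,z^2,y^2,z^3$.

On the other hand, $z^3-y^1=\lambda^{-1}Q(\tanh z^2-z^2)$. Since $|\tanh u-u|\le|u|^3/3$,

$$\|z^3_j-y^1_j\|_2\le\frac{\|z^2_j\|_6^3}{3\lambda}\le C\lambda^2 .$$

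The law of $y^1_j$ is independent of $N$ and has positive Wasserstein distance from the set of Gaussian laws. For small $\lambda$, every $z^3_j$ thus stays a fixed distance from that set as $N\to\infty$. The third layer reassembles non-Gaussian structure that the second had spread over all neurons.

## V. Discussion

At fixed depth, with bounded centered parameters and Poincaré data, the description of a network by finitely many correlation functions is valid uniformly in its size, provided the Lipschitz activation is $C^1$. Second order need not suffice, but a finite order does. In the language of field theory, the contributions that grow with the width are the one-point functions, and one counterterm per neuron removes them.

*Limitations.* The constants are far too large for numerical use, and the exponent $c$ grows rapidly with depth. Propagating tensors of order $nK$ costs $N^{O(nK)}$ operations, so we claim no advantage over sampling. The norm bounds and condition (11) are hypotheses; we do not show that training preserves them. Data with very large covariance eigenvalues, including unwhitened natural images, have large $\sigma$. For widely separated classes, Theorem 1 needs the class-wise mean pre-activations as additional input, or one must accept the factor $\sqrt N$ in Corollary 4.

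*Relation to random networks.* In Ref. [6], the error at fixed order vanishes with increasing width, on average over Gaussian weights, and the algorithm can outperform sampling. Here the error is reduced by increasing the order, uniformly over widths, weights and regular data. Theorem 2 shows that width alone cannot reduce the error in this generality.

*Related works.* Replacing activations by polynomials is a standard device in learning theory [8,13]. For Gaussian data, every Lipschitz function has polynomial approximations of dimension-free degree. Bizeul and Klartag [14] study this property for log-concave laws, and it has recently been established for strongly log-concave ones [15]. For those distributions, polynomial-time learnability at fixed accuracy is not new. Our result covers all Poincaré laws, where the statement for Lipschitz functions fails, and its approximants act layer by layer.

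The iteration of gradient inequalities in Lemma 1 follows the method of Adamczak and Wolff [10]. For $\psi(u)=u$, such bounds on Appell polynomials are known, and these polynomials are also central to recent work on the Poincaré constant of log-concave measures [16]. The Hessian identity in Appendix C is related to the estimates of Ref. [17]. Appendix E uses the classical duality between moment matching and best polynomial approximation [18], applied here to $\phi'$ so that the hidden signal is compatible with regularity.

*Outlook.* The optimal order remains open. In particular, we do not know whether the exponent in Theorem 1(b) can be made independent of depth. Convolutions are already covered by Theorem 1, since they are linear maps. Attention layers are not, and it would be interesting to find which of their statistics must be treated as parameters for the hierarchy to close.

## Appendix A: Polynomial approximation of a single activation

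We prove Lemma 3. In both parts we approximate $\phi'$ by a polynomial $g$ and set $q(u)=\int_0^ug$.

**Part (a).** Bernstein's weighted approximation theorem [19] states the following. If $\alpha>0$, $h$ is continuous and $h(u)e^{-\alpha|u|}\to0$ at infinity, then polynomials approximate $h$ arbitrarily well in the norm $\sup_u|\cdot|\,e^{-\alpha|u|}$.

Expanding the exponential and using (4) gives $\mathbb Ee^{|Z|/(4es)}\le2$. Take $\alpha=1/(4esr)$, and choose $g$ with $|g-\phi'|\le\frac\delta2e^{\alpha|u|}$. Then $\|g(Z)-\phi'(Z)\|_r\le\delta$.

**Part (b).** Let $g$ be the Chebyshev series of $\phi'$ on $[-S,S]$, truncated at degree $n$, where $S=8s\sqrt{nr}$. The Bernstein ellipse of this interval with parameter $\varrho=1+\eta/S$ lies in the strip. The $i$th Chebyshev coefficient is therefore at most $2M_0\varrho^{-i}$ in absolute value [20, Theorem 8.1]. Summing the tail gives

$$|g-\phi'|\le2M_0\,(S/\eta)\,e^{-n\eta/(2S)}\qquad\text{on }[-S,S].$$

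For $|u|>S$ we have $|T_i(u/S)|\le(2|u|/S)^i$, and hence $|g-\phi'|\le5M_0(2|u|/S)^n$. By (4), this region contributes at most $5M_02^{-n}$ to the $L^r$ norm. With $w=\eta\sqrt n/(16s\sqrt r)$, the total error is at most

$$256\,M_0s^2r\,\eta^{-2}\,we^{-w}+5M_02^{-n}.$$

This is at most $\delta$ once $w\ge C(s,M_0)\log(r/(\eta\delta))$, which gives the bound on $d=n+1$. Finally, $T_i$ has size at most $3^i$ and $S\ge1$, so $q$ has size at most $M_03^d$. ∎

## Appendix B: Order of the closure for analytic activations

Allow layer-dependent 1-Lipschitz activations that satisfy Lemma 3(b) with common $M_0$ and $\eta$. Repeat the construction of Section III D using that lemma. In this appendix, $C$ depends only on $L,B,\sigma,p,M_0$.

At layer $l$, the previous choices satisfy $\log a\le Ck$. Equations (12) and (13) give

$$r\le Ck^2,\qquad\log(1/\delta)\le Ck^{3L+2}\log(3/\epsilon).$$

The value of $k$ at the next step is therefore

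$$kd_l\le C\big(k\,\eta^{-1}\log(3/\epsilon)\big)^{6L+7}.$$

After $L$ steps starting from $k=1$, we obtain

$$K\le C\big(\eta^{-1}\log(3/\epsilon)\big)^{c(L)}. \tag{B1}$$

This proves Theorem 1(b). ∎

## Appendix C: Networks with ReLU activations

We first smooth the network, at only a polynomial cost in accuracy, and then apply (B1).

Let $\phi=\mathrm{ReLU}$ and $\phi_\eta(u)=\eta\log(1+e^{u/\eta})$ for $0<\eta\le1$. The derivative $\phi_\eta'$ is holomorphic and bounded by one on $|\mathrm{Im}\,u|<\eta$, and $|\phi_\eta''|\le1/\eta$ on the real axis. For $\psi=\phi_\eta-\phi$ we have $|\psi'(u)|\le e^{-|u|/\eta}$ when $u\ne0$. Thus (11) gives, at every true hidden pre-activation,

$$[\psi]_r^r\le\max_j\mathbb Ee^{-|z^l_j|/\eta}\le\rho\eta\qquad(r\ge1). \tag{C1}$$

Fix a hidden layer $l$ and keep ReLU below it. In layer $l$ use $\phi+\lambda\psi$ with $\lambda\in[0,1]$. In the layers $n>l$ use smooth 1-Lipschitz activations $\chi_n$ with $|\chi_n''|\le\Lambda$, where $\Lambda\ge1$. Center every layer. All activations are 1-Lipschitz, so all layers of this network are $(s,1)$-regular.

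**Moments of the backpropagated gradient.** For $l\le i<k\le L+1$ and $|v|\le1$, regard $F=v\cdot z^k$ as a function of $y^i$, with the centering constants held fixed. Put $g^n=\partial F/\partial y^n$ and $J^n=\partial z^n/\partial y^i$. Then $|g^n|\le B^L$ and $\|J^n\|\le B^L$. With $\circ$ denoting the entrywise product,

$$\nabla^2F=\sum_{i<n<k}(J^n)^{\mathsf T}\,\mathrm{diag}\big(g^n\circ\chi_n''(z^n)\big)\,J^n. \tag{C2}$$

Let $\beta_\nu(r)$ be the supremum of $(\sum_j\|g^i_j\|_r^2)^{1/2}$ over $v$ and over all such pairs with $k-i\le\nu$. Clearly $\beta_1(r)\le B$. Applying (3) to $g^i_j$ and using (C2) gives

$$\|g^i_j-\mathbb Eg^i_j\|_r\le sr\,B^L\Lambda\sum_{i<n<k}\Big(\sum_{j'}\|g^n_{j'}\|_{2r}^2\,\|J^n_{j'j}\|_{2r}^2\Big)^{1/2}.$$

Both $g^n$ and each row of $J^n$ are gradients of the kind just defined, across fewer layers. Taking the Euclidean norm over $j$ yields

$$\beta_\nu(r)\le B^L+sr\,LB^L\Lambda\,\beta_{\nu-1}(2r)^2 .$$

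Hence $\beta_L(r)\le C(L,B,s,r)\,\Lambda^{c(L)}$.

**Response to smoothing.** Take $i=l$. A dot denotes the total derivative in $\lambda$, including that of the centering constants. Then $\mathbb E\dot F=0$. As a function of $z^l$, the quantity $\dot F$ is Lipschitz, and it is $C^1$ off the coordinate hyperplanes, which have probability zero by (11). Its gradient is

$$\nabla_{z^l}\dot F=\psi'(z^l)\circ g^l+(\phi'+\lambda\psi')(z^l)\circ\sum_{l<n<k}(J^n)^{\mathsf T}\big(g^n\circ\chi_n''(z^n)\circ\dot z^n\big).$$

Let $e_\nu(r)$ be the supremum of $\|v\cdot\dot z^k\|_r$ over $|v|\le1$ and $l\le k\le\min(l+\nu,L+1)$. Then $e_0=0$. Inequality (3) and Hölder's inequality give

$$e_\nu(r)\le sr\,\beta_L(2r)\big([\psi]_{2r}+LB^L\Lambda\,e_{\nu-1}(2r)\big).$$

Iterate this bound, use (C1), and integrate over $\lambda\in[0,1]$. Replacing $\phi$ by $\phi_\eta$ in layer $l$ changes the later pre-activations, in the sense of (10), by at most

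$$C\Lambda^{c(L)}(\rho\eta)^{1/(2^Lp)}. \tag{C3}$$

**Choice of the smoothing scales.** Choose $\eta_L,\dots,\eta_1$ in this order so that (C3) is at most $\epsilon/(2L)$ at each step. Here $\Lambda=1/\min_{n>l}\eta_n$, with $\Lambda=1$ at the first step. At each step $z^l$ is the true pre-activation, so (11) applies.

These choices can be made with $\min_l\eta_l\ge\epsilon^c/C$, where $c=c(L,p)$. The smoothed network is within $\epsilon/2$ of the original. Applying (B1) to it with accuracy $\epsilon/2$, $M_0=1$ and $\eta=\min_l\eta_l$ proves Theorem 1(c). ∎

## Appendix D: Training, regression and ordinary biases

**Proof of Corollary 2.** Apply Theorem 1(b) on the ball $\|\theta\|\le B+2$ with accuracy $2^{-i}$, $i\ge1$, and call the resulting risk $R_i$. A model of order $K$ has a risk that is polynomial in $\theta$, of degree at most $2(L+1)K$. So $R_i$ has degree at most $Ci^c$, and $|R_i-R|\le C2^{-i}$ on the ball by Corollary 1.

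Let $\|\theta\|\le B+1$ and let $h$ be a Euclidean unit vector in parameter space. Since $\|h\|\le|h|$, the segment from $\theta-h$ to $\theta+h$ lies in the larger ball. Apply Markov's inequality once and twice on this segment. The first and second directional derivatives of $R_{i+1}-R_i$ at $\theta$ are at most $Ci^{4c}2^{-i}$. Those of $R_1$ are bounded in the same way, since $|R_1|\le C$.

Summing over $i$ shows that $R$ is $C^2$ on $\|\theta\|<B+1$, and that there

$$\|\nabla^2R\|\le C,\qquad|\nabla R-\nabla R_i|\le C2^{-i/2}.$$

By Grönwall's inequality, the flows of $R$ and $R_i$ differ by at most $C2^{-i/2}e^{CT}$ as long as their distance stays below one. Taking $i$ to be a large multiple of $T+\log(3/\epsilon)$ keeps the distance below $\epsilon<1$ throughout $[0,T]$. ∎

**Proof of Corollary 3.** We use the leave-one-out argument for clipped least squares [21]. The feature space has dimension $D=\binom{N_0+K}K$.

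Fit $n+1$ samples, with residuals $e_i$ and leverages $h_i\in[0,1]$, so that $\sum_ih_i\le D$. Let $\ell_i\le4$ be the squared error on sample $i$ of the clipped fit to the other samples. The leave-one-out identity gives $(1-h_i)^2\ell_i\le e_i^2$, hence $\ell_i\le e_i^2+8h_i$. Averaging and using exchangeability bounds the expected risk by

$$\inf_{\deg P\le K}\mathbb E(P(x)-t)^2+\frac{8D}{n+1}.$$

By Corollary 1, the infimum is at most $\inf_\theta R(\theta)+C\epsilon$. ∎

**Proof of Corollary 4.** For means $m'$ whose hidden entries lie in $[-B,B]$, let $Z^l(m')$ and $\tilde Z^l(m')$ denote (2) and (9) with the given weights. Centering and $\phi$ are contractions in $L^2$, so

$$\big\||Z^l(m)-Z^l(m')|\big\|_2\le\sum_{i\le l}B^{l-i}\,|m^i-m'^i|. \tag{D1}$$

Applying the argument of Appendix A, part (a), to $\phi$ itself gives a polynomial $w$ with $\mathbb E|w(Z)-\phi(Z)|\le\epsilon$ for every $Z$ obeying (4). Take a closure with $p=\max(2,\deg w)$. By Hölder's inequality, its accuracy can be chosen below $\epsilon$, independently of the widths, so that

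$$|\mathbb Ew(\tilde Z^l_j(m'))-\mathbb E\phi(Z^l_j(m'))|\le2\epsilon .$$

Set $\hat m^1=b^1+W^1\mathbb Ex=m^1$, and define recursively

$$\hat m^{l+1}=b^{l+1}+W^{l+1}\,\mathbb Ew(\tilde Z^l(\hat m)),$$

clipping the entries to $[-B,B]$ in hidden layers. This uses input cumulants up to order $Kp$. Clipping cannot increase the distance to the true means, so (D1) gives

$$|\hat m^{l+1}-m^{l+1}|\le B\Big(2\epsilon\sqrt N+\sum_{i\le l}B^{l-i}|\hat m^i-m^i|\Big).$$

Thus $|\hat m^l-m^l|\le C\epsilon\sqrt N$ for all $l$, with $C=C(L,B)$. Combine this with (D1) and (10) for the model $\tilde Z(\hat m)$, and rescale $\epsilon$. ∎

## Appendix E: Data with a signal hidden from low-order correlations

We prove Theorem 2. By the duality of $L^1$ and $L^\infty$, $\mathcal E$ is the supremum of $\int J\phi'$ over functions $J$ in the unit ball of $L^1[-S,S]$ that annihilate all polynomials of degree at most $K$. These constraints are finite in number, so smooth functions with compact support in $(-S,S)$ are dense among their solutions. Choose such a $J$ with

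$$\int|J|\le1,\qquad\int J(u)\,u^k\,du=0\quad(0\le k\le K),\qquad\alpha:=\int J\phi'\ge\frac{\mathcal E}2 .$$

On $[-S,S]$ define the probability densities

$$f_0=\tfrac12|J|+c_0,\qquad f_\vartheta=f_0-\vartheta J',$$

where the normalizing constant satisfies $c_0\ge1/(4S)$. Choose $\vartheta_0>0$ so that $f_\vartheta\ge f_0/2$ for $|\vartheta|\le\vartheta_0$. Integration by parts shows that the moments of $f_\vartheta$ up to order $K$ do not depend on $\vartheta$, and that

$$\int\phi f_\vartheta=\int\phi f_0+\alpha\vartheta. \tag{E1}$$

Let $T_\vartheta(g)$ be the increasing map that carries a standard Gaussian variable to the density $f_\vartheta$. Let $\Phi$ be the Gaussian distribution function. Differentiating the identity between the two distribution functions gives

$$|\partial_gT_\vartheta|=\frac{\Phi'(g)}{f_\vartheta(T_\vartheta)}\le4S,\qquad|\partial_\vartheta T_\vartheta|=\frac{|J(T_\vartheta)|}{f_\vartheta(T_\vartheta)}\le4. \tag{E2}$$

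Take independent standard Gaussian variables $g_0,\dots,g_N$, with $N\ge\max(2,\vartheta_0^{-2})$. The variable $\xi=2\Phi(g_0)-1$ is uniform on $[-1,1]$ and is a 1-Lipschitz function of $g_0$. Define

$$x^{(0)}_j=T_0(g_j),\qquad x^{(1)}_j=T_{\xi/\sqrt N}(g_j),\qquad x^{(2)}_j=T_{\vartheta_0}(g_j),\qquad x^{(3)}_j=T_{\vartheta_0\xi}(g_j).$$

By (E2), the first three vectors are Lipschitz images of $(g_0,\dots,g_N)$ with constant at most $4S+4\le8S$.

Conditional on $\xi$, the coordinates of each vector are independent, with the same moments up to order $K$. Hence the conditional expectation of a polynomial of degree at most $K$ is a constant, the same for all four vectors. In particular, their cumulants agree up to order $K$.

For part (a), Eq. (E1) gives $\mathbb E[f(x^{(1)})\mid\xi]=\mathrm{const}+\alpha\xi$. Conditional expectation is a contraction in $L^2$, so

$$\|f(x^{(1)})-P(x^{(1)})\|_2\ge\alpha/\sqrt3\ge\mathcal E/4 .$$

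The variance of $\phi$ under $f_\vartheta$ equals its value at $\vartheta=0$, plus a term linear in $\vartheta$, minus $\alpha^2\vartheta^2$. The law of total variance therefore gives

$$\mathrm{Var}f(x^{(1)})-\mathrm{Var}f(x^{(0)})=\frac{\alpha^2}3\Big(1-\frac1N\Big)\ge\frac{\mathcal E^2}{24}.$$

Part (b) follows directly from (E1). For part (c), the conditional mean of $f(x^{(3)})$ has variance $N\alpha^2\vartheta_0^2/3$. Finally, $\mathrm{Var}f(x^{(0)})=\mathrm{Var}\,\phi(x^{(0)}_1)\le S^2$. ∎
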